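# How Small Must the Damping Be? Lower Bounds for Alternating Preconditioned Gradient Descent in Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating preconditioned gradient descent (APGD) recovers a low-rank matrix using preconditioners with a constant damping parameter $\alpha$. It has been claimed that, with $\alpha=O(\epsilon^2)$ and a Gaussian initialization, APGD reaches accuracy $\epsilon$ in logarithmically many iterations, whatever the condition number $\kappa$. We show that this fails for i.i.d. Gaussian measurements, and we find the correct exponent on a family of tall instances. The target is an $n^2\times n$ matrix of rank two, there are $\Theta(n^3)$ measurements, the step size is one, $\kappa$ is a large fixed power of $n$, and $\epsilon=n^{-1/4}/\kappa$. With probability tending to one, damping $\alpha\le n^{-2}\epsilon^4$ gives accuracy $\epsilon$ in a bounded number of iterations, while any $\alpha\le n^{-3}$ requires more than $n^{-9/2}\sqrt{\alpha/\epsilon^4}$ iterations. In particular, $\alpha=\epsilon^2$ costs nearly $\kappa$ iterations. Under the restricted isometry property alone, no power of $\epsilon$ suffices at step size one: for each power, explicit near-isometric operators force nearly $\kappa^2$ iterations. In both cases the alternating updates drive the two factors far out of balance, and the damping then freezes one of them.

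## 1 Introduction

Matrix sensing asks for a low-rank matrix $X_\star\in\mathbb R^{n_1\times n_2}$, given $y=\mathcal A(X_\star)=(\langle A_i,X_\star\rangle)_{i=1}^m$. Factored methods choose $r\ge\operatorname{rank}X_\star$ and minimize

$$f(L,R)=\tfrac12\|\mathcal A(LR^\top)-y\|_2^2,\qquad L\in\mathbb R^{n_1\times r},\quad R\in\mathbb R^{n_2\times r}.\tag{1}$$

The paper *Efficient Over-parameterized Matrix Sensing via Alternating Preconditioned Gradient Descent*, cited below as [A], proposes the following method.

---

**Algorithm 1** APGD [A]

**Initialization:** $L_0=\frac{c_1}{3\sqrt{n_1+r}}\widetilde L_0$ and $R_0=\frac{c_1}{3\sqrt{n_2+r}}\widetilde R_0$, where $\widetilde L_0,\widetilde R_0$ have i.i.d. $N(0,1)$ entries.

**For** $t=0,1,\dots$:

$$\begin{aligned}L_{t+1}&=L_t-\eta\nabla_Lf(L_t,R_t)(R_t^\top R_t+\alpha I)^{-1},\\ R_{t+1}&=R_t-\eta\nabla_Rf(L_{t+1},R_t)(L_{t+1}^\top L_{t+1}+\alpha I)^{-1}.\end{aligned}\tag{2}$$

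---

The main theorem of [A] assumes a restricted isometry constant $\delta_{2r}\le\sqrt2-1$ and a step size $0<\eta<2/(1+\delta_{2r})$. It asserts that $\alpha=O(\epsilon^2)$ gives accuracy $\epsilon$ after $O(\log(r/\epsilon))$ iterations.

This choice of damping looks safe. Damping has little effect while it is smaller than the squared singular values of the factors, and one expects those singular values to shrink no faster than the error. We show that they can shrink much faster. This leads to our question: **how small must a constant damping parameter be for APGD to avoid a polynomial dependence on the condition number?**

### 1.1 Our contribution

**Theorem 1.** *(Informal) Fix $r\ge2$, $c_1>0$ and $\nu>0$. Run Algorithm 1 with $\eta=1$ and $\alpha=\epsilon^p$ on a rank-two target. The following hold with high probability.*

1. *Take $\Theta(n^3)$ Gaussian measurements of an $n^2\times n$ target. Let $\kappa$ be a sufficiently large fixed integer power of $\sqrt n$, and let $\epsilon=n^{-1/4}/\kappa$. Then accuracy $\epsilon$ takes $O(1)$ iterations if $p>4$, and at least $\kappa^{2-p/2-\nu}$ iterations if $0<p<4$.*
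2. *For every $p>0$, there are operators on $(r+2)\times r$ matrices, with restricted isometry constants tending to zero as $\kappa\to\infty$, for which accuracy $\epsilon=1/(2\kappa)$ takes at least $\kappa^{2-\nu}$ iterations.*

The paper makes three contributions.

- It shows that the guarantee of [A] fails for typical Gaussian measurements and the prescribed initialization. On these instances it proves both sides of a threshold at $p=4$.
- It shows that the general guarantee cannot be repaired by replacing $\epsilon^2$ with a higher power of $\epsilon$.
- It identifies the cause. On the Gaussian instances, the surplus singular values of $R_t$ decay like the *square* of the error, while those of $L_t$ grow like its inverse. The proof needs no sample splitting.

Table 1: Damping and iteration counts, each under the assumptions of the cited result.

| result | updates | damping | initialization | iterations |
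|---|---|---|---|---|
| Zhang et al. (2021) | symmetric | proportional to the error | local | $O(\log\frac1\epsilon)$ |
| Xu et al. (2023) | symmetric | constant | small random | $O(\log\kappa\log(\kappa n)+\log\frac1\epsilon)$ |
| Liu et al. (2025) | alternating | none | local | $O(\log\frac1\epsilon)$ |
| [A], claimed | alternating | $O(\epsilon^2)$ | random | $O(\log\frac r\epsilon)$ |
| here, tall Gaussian | alternating | $\epsilon^p$, $p>4$ | random | $O(1)$ |
| here, tall Gaussian | alternating | $\epsilon^p$, $p<4$ | random | $\ge\kappa^{2-p/2-\nu}$ |
| here, worst case | alternating | $\epsilon^p$, any $p$ | random | $\ge\kappa^{2-\nu}$ |

## 2 Related work

**Ill-conditioning.** Tong et al. (2021) proved that scaled gradient descent converges locally at a rate independent of $\kappa$ when the rank is known. Zhang et al. (2021) and Xu et al. (2023) introduced damping to handle an overestimated rank. These two papers use symmetric factorizations, in which no imbalance can arise. Liu et al. (2025) prove local convergence of APGD without damping. With full-rank factors, that method commutes with rescalings of the factors that preserve their product, so imbalance does not affect it.

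**Over-parameterization.** Xiong et al. (2024) prove sublinear lower bounds for symmetric gradient descent, and show that imbalance speeds up asymmetric gradient descent. Chen et al. (2026) give a tight sublinear example for gradient descent with a balancing penalty. The idea that imbalance can be harmful is also known; see Zilber and Nadler (2022). The closest lower bound we know is due to Cohen and Leplat (2024), who analyze a slow "scaling swamp" for regularized alternating least squares on a scalar problem. In our setting the loss has no penalty, the initialization is balanced in scale, and the algorithm creates the imbalance itself.

**Initialization.** Lee and Stöger (2023) prove fast convergence of randomly initialized alternating least squares in rank one, where there are no surplus columns. They handle the reuse of measurements through an auxiliary sequence. We use sequential Gaussian conditioning instead, as in Bolthausen (2014), Bayati and Montanari (2011) and Lu (2021). Lemma 7 is a version of that standard technique.

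## 3 Main results

### 3.1 Preliminaries

**Notation.** We write $|x|$ for the Euclidean norm, $\|X\|$ for the spectral norm, $\sigma_i(X)$ for the $i$th largest singular value, and $\operatorname{col}X$ for the column space.

**Definition 3.1.** The rank-$s$ *restricted isometry (RIP) constant* $\delta_s$ of $\mathcal A$ is the least $\delta$ such that $\big||\mathcal A(X)|^2-\|X\|_F^2\big|\le\delta\|X\|_F^2$ whenever $\operatorname{rank}X\le s$.

**Assumption 1.** Algorithm 1 is run with fixed $r\ge2$, fixed $c_1>0$, step size $\eta=1$ and damping $\alpha>0$. The target is

$$X_\star=uv^\top+\sigma\bar u\bar v^\top,\qquad\sigma=1/\kappa,$$

where $u,\bar u$ and $v,\bar v$ are orthonormal pairs.

**Assumption 2.** Fix $\rho>0$ and an integer $k\ge5$. Let

$$n_1=n^2,\quad n_2=n,\quad m=\lceil\rho n^3\rceil,\quad\kappa=n^{k/2},\quad\epsilon=n^{-1/4}/\kappa.$$

The matrices $A_i$ have i.i.d. $N(0,1/m)$ entries. The target is deterministic, and the initialization is independent of the $A_i$. The damping $\alpha=\alpha(n)$ is deterministic and at most $n^{-3}$.

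The problem is over-parameterized when $r\ge3$. It is underdetermined for large $n$ when $\rho<1$.

### 3.2 Main theorems

**Theorem 2.** *Under Assumptions 1 and 2, the following hold with probability tending to one as $n\to\infty$.*

*(a) If $\alpha\le n^{-2}\epsilon^4$, then $\|L_tR_t^\top-X_\star\|_F\le\epsilon$ for all $t\ge k+3$.*

*(b) We have $\|L_tR_t^\top-X_\star\|_F>\epsilon$ for all*

$$t\le n^{-4}\sqrt\alpha\,\kappa^2=n^{-9/2}\sqrt{\alpha/\epsilon^4}.$$

**Theorem 3.** *Fix $r\ge2$, $c_1>0$ and $\nu>0$. There are vectors $u,\bar u\in\mathbb R^{r+2}$ and $v,\bar v\in\mathbb R^r$, and explicit operators $\mathcal A_\alpha$ whose RIP constants of all ranks tend to zero as $\alpha\to0$, with the following property. Under Assumption 1, for any $\kappa=\kappa(\alpha)\ge\alpha^{-\nu}$,*

$$\|L_tR_t^\top-X_\star\|_F>\frac1{2\kappa}\qquad\text{for all }t\le\alpha^\nu\kappa^2,$$

*with probability tending to one as $\alpha\to0$.*

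**Remark 3.1 (Iteration complexity).** For $\alpha=\epsilon^p$ with $p<4$, the bound in Theorem 2(b) is at least $\kappa^{2-p/2-9/k}$. For $p>4$, part (a) applies once $k$ is large. This gives the first part of Theorem 1. The second part follows from Theorem 3 with $\alpha=(2\kappa)^{-p}$ and a sufficiently small $\nu$.

**Remark 3.2 (Comparison with [A]).** With $\alpha=\epsilon^2$, the instances of Theorem 2 satisfy the hypotheses of [A]. Both the RIP constant and the minimum initialization scale $\sqrt{2\alpha}\,\kappa$ required there tend to zero. Two steps of the proof in [A] fail. Its inequality (8) uses $\|MB\|_F\ge\sigma_{\min}(B)\|M\|_F$, which is false for tall $B$. Its first stage also argues that $\sigma_r(R_t)$ decays no faster than the error, contrary to Lemma 5 below.

**Remark 3.3 (Step size).** APGD with step size $\eta$ and operator $\eta^{-1/2}\mathcal A$ has the same iterates as APGD with step size one and operator $\mathcal A$. The rescaled operators have RIP constant $|1/\eta-1|+o(1)$. Our examples therefore contradict the guarantee of [A] for every $\eta\in[0.75,1.4]$. For correctly normalized Gaussian measurements, we treat only $\eta=1$.

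## 4 Proof sketch

This section explains the mechanism and states the lemmas. Complete proofs are in the appendices.

### 4.1 Why the factors drift apart

The following calculation is only a heuristic. Put $\gamma=n^{-1/2}$. While the error $e$ is much larger than $\sigma$, one pair of columns fits $uv^\top$, and the surplus columns fit the deviation of $\mathcal A^*\mathcal A$ from the identity.

An update of $L$ has $n^2$ free coordinates per column. It gives the surplus part of $LR^\top$ size $e\sqrt{n^2/m}\asymp\gamma e$, which is also the size of the new error. An update of $R$ has only $n$ free coordinates per column, so it gives that part size $\gamma e\sqrt{n/m}\asymp\gamma^3e$. The next update of $L$ raises it to $\gamma^2e$.

Each iteration thus multiplies the error by $\gamma$, the surplus part of $R$ by $\gamma^2$, and the surplus part of $L$ by $1/\gamma$. Damping takes over when $e^4\approx\alpha$. At that point the surplus columns of $L$ have length about $\alpha^{-1/4}$. Once $e\approx\sigma$, they turn by only about $\sigma^2/\sqrt\alpha$ per step.

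The calculation treats the noise in consecutive updates as uncorrelated, although the measurements are reused. We control the correlation through an approximate parity symmetry of the trajectory.

### 4.2 Analysis

**Conventions.** In both theorems a parameter $\gamma$ tends to zero, and the RIP constant of every bounded rank is $O(\gamma)$. Under Assumption 2 we take $\gamma=n^{-1/2}$, so that $\sigma=\gamma^k$ and $\alpha\le\gamma^6$. The RIP bound is then the standard estimate $\delta_s\lesssim\sqrt{s(n_1+n_2)/m}$, which follows from Gordon (1988).

Matrix remainders $O(\cdot)$ are measured in spectral norm. Between positive semidefinite matrices, $\lesssim$ and $\asymp$ refer to the Loewner order up to constants.

In the Gaussian setting, constants may depend on $r,k,\rho,c_1$ and on an arbitrarily small fixed failure probability. We use only boundedly many random estimates, so they hold simultaneously. The conclusions have a power of $\gamma$ to spare, so their probability tends to one.

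Let $\mathcal N=\mathcal I-\mathcal A^*\mathcal A$ and $V_\perp=I-vv^\top$. Primes denote half steps:

$$X_t=L_tR_t^\top,\quad X_t'=L_{t+1}R_t^\top,\quad E_t=X_t-X_\star,\quad E_t'=X_t'-X_\star,\quad G_t=\mathcal NE_t,\quad G_t'=\mathcal NE_t'.$$

Let $P_t$ and $\Pi_t$ be the orthogonal projectors onto $\operatorname{col}R_t$ and $\operatorname{col}L_t$. Put

$$H_t=(R_t^\top R_t+\alpha I)^{-1},\quad M_t=(L_t^\top L_t)^{-1},\quad q_t=R_t^\top v,\quad\hat v_t=R_tq_t/|q_t|^2.$$

Note that $\langle\hat v_t,v\rangle=1$. Polarizing the RIP gives $\|\mathcal NE\|\lesssim\gamma\|E\|$ for $E$ of bounded rank. Hence (2) yields

$$L_{t+1}=L_t-(E_t-G_t)R_tH_t,\tag{3}$$

$$X_t'=(X_\star+G_t)P_t+O\big(\alpha\,\sigma_r(R_t)^{-2}\|E_t\|\big),\tag{4}$$

$$X_{t+1}=\Pi_{t+1}(X_\star+G_t')+O\big(\alpha\,\sigma_r(L_{t+1})^{-2}\|E_t'\|\big),\tag{5}$$

$$L_{t+1}(q_{t+1}-q_t)=(X_{t+1}-X_t')v=O(\|E_t'\|).\tag{6}$$

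Expanding the quadratic loss, as in [A, Lemma 2], gives

$$f(L_{t+1},R_t)\le f(L_t,R_t)-\tfrac{1-\delta_{2r}}2g_t^2,\qquad g_t=\|(E_t-G_t)R_tH_t^{1/2}\|_F.\tag{7}$$

The updates of $R$ decrease $f$ in the same way. So a later Frobenius error is at most $1+O(\gamma)$ times any earlier one.

We often use an **exchange rule**. Suppose that $M_t\lesssim qq^\top+S$ with $S\succeq0$, and that $|L_t(q'-q)|\le\theta$ for a sufficiently small constant $\theta$. Then $M_t\lesssim q'q'^\top+S$. Indeed, $(q'-q)(q'-q)^\top\preceq\theta^2M_t$, and this term can be absorbed. The same holds with $\asymp$ in place of $\lesssim$.

Call a time $t\ge1$ **regular** if

$$\sigma_r(L_t)|q_t|\gtrsim1\qquad\text{and}\qquad\min\{\sigma_r(L_t),|q_t|\}\gtrsim\sqrt\alpha/\gamma.$$

**Lemma 1.** *Let $t$ be regular, let $\|E_{t-1}'\|\lesssim e\lesssim1$, and put $b=\gamma e+\sigma$. Then $\|E_tV_\perp\|$, $|\hat v_t-v|$ and $\|E_t'\|$ are $O(b)$. Moreover,*

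$$|(L_{t+1}-L_t)c|\lesssim e|L_tc|+b|R_tH_tc|\qquad\text{for all }c\in\mathbb R^r.$$

#### 4.2.1 Stage 1: the imbalance grows

In this stage Assumptions 1 and 2 hold. Let $\mathcal S_t$ be the span of $u,\bar u$ and the columns of $L_0,\dots,L_t$. Let $\Omega_t$ be the projector onto $\mathcal S_t^\perp$, with $\Omega_{-1}=I$.

**Lemma 2 (Fresh noise).** *Let $0\le t\le k+1$.*

*(i) If $\|\Omega_{t-1}E_t\|\gtrsim\|E_t\|$, then $|\Omega_tG_tx|\gtrsim\gamma\|E_t\||x|$ for all $x$.*

*(ii) If $\sigma_r(L_{t+1})^2\ge\alpha$, then $\sigma_r(R_{t+1})\gtrsim\gamma^2\|\Omega_tE_t'\|/\|L_{t+1}\|$.*

Put $\pi_t=(-1)^{t-1}$ and $D_v=2vv^\top-I$.

**Lemma 3 (Parity).** *There is a random symmetric orthogonal matrix $D$, with $Du=u$ and $D\bar u=\pi_k\bar u$, such that the map $\Theta X=DXD_v$ has two properties.*

*(i) $\Theta E_0=E_0+O(\gamma)$.*

*(ii) Let $E\in\{E_t,E_t':t\le k+1\}$, $\|E\|\lesssim e$ and $s=\pm1$. If $\Theta E=sE+O(\gamma e)$, then $\Theta\mathcal NE=-s\mathcal NE+O(\gamma^2e)$.*

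The next lemma holds whether or not the damping is active. Write $\bar L_t=(I-\bar u\bar u^\top)L_t$.

**Lemma 4.** *For $1\le t\le k+1$ and all $c\in\mathbb R^r$,*

$$\|E_{t-1}'\|\lesssim\gamma^{t-1}\lesssim\|\Omega_{t-1}E_t\|,\qquad|q_t|\asymp\gamma^{-1},\qquad|\bar L_tc|\gtrsim|L_tc|\gtrsim\gamma|c|,\tag{8}$$

$$\|L_t\|\lesssim\gamma^{1-t},\qquad\sigma_r(R_t)\gtrsim\gamma^{2t}.\tag{9}$$

*In particular, these times are regular. For $1\le t\le k$,*

$$|L_{t+1}c|\asymp|L_tc|+\gamma^t|R_tH_tc|,\qquad\|\Omega_tE_t'\|\gtrsim\gamma^t.\tag{10}$$

Let $K$ be the largest integer in $[1,k]$ with $\alpha\le\gamma^{4K+2}$. By (9), $\alpha/\sigma_r(R_t)^2\lesssim\gamma^2$ for $1\le t\le K$.

**Lemma 5 (Imbalance).** *For $2\le t\le\min\{K+1,k-1\}$,*

$$M_t\lesssim q_tq_t^\top+\gamma^{2t-6}I,\qquad R_t^\top R_t\lesssim q_tq_t^\top+\gamma^{4t-4}I.\tag{11}$$

*In particular, $\sigma_2(R_t)\lesssim\|E_t\|^2$ at these times. If $K\le k-2$, then also $M_t\lesssim q_tq_t^\top+\gamma^{2K-4}I$ for $K+1\le t\le k+1$.*

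#### 4.2.2 Stage 2: the larger factor freezes

The last lemma is deterministic and serves both theorems.

**Lemma 6 (Freezing).** *Let $t_0$ be regular and put $e=\|E_{t_0-1}'\|$. Suppose that $0<\omega\le1$ and $T\ge1$ satisfy*

$$M_{t_0}\lesssim q_{t_0}q_{t_0}^\top+\alpha\omega^{-2}I,\qquad e+\frac{\gamma e+\sigma\sqrt T}{\omega}\to0.$$

*Then, uniformly for $0\le t\le t_0+T$,*

$$\|E_t\|_F\ge\big(\operatorname{dist}(\bar u,\operatorname{col}L_{t_0})-o(1)\big)\sigma.$$

## 5 Conclusion

A constant damping parameter can bring back the dependence on the condition number that preconditioning is meant to remove. At step size one, the critical exponent on our tall Gaussian instances is four, and under the RIP alone no exponent is large enough. We have not determined the exponent for square Gaussian problems, for sample sizes proportional to $n_1+n_2$, or for normalized measurements with other step sizes. We also have no matching upper bound on the iteration count in the slow regime.

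## A Proof of the Gaussian lemmas

We use the standard fact that an $a\times b$ matrix with i.i.d. $N(0,1/m)$ entries and $a\ge b$ has all its singular values within $(\sqrt b+O(1))/\sqrt m$ of $\sqrt{a/m}$. Three scales occur:

$$\sqrt{n^2/m}\asymp\gamma,\qquad\sqrt{n/m}\asymp\gamma^2,\qquad1/\sqrt m\asymp\gamma^3.$$

We expose $\mathcal A$ through boundedly many orthonormal matrices $Q_1,Q_2,\dots$ of bounded rank, called *queries*. The *past* at step $j$ consists of the initialization and everything exposed at earlier steps. The query $Q_j$ may be any function of the past.

**Lemma 7.** *At step $j$ one can expose $\mathcal NQ_j$ together with a matrix $Z_j$ that has i.i.d. $N(0,1/m)$ entries and is independent of the past. They satisfy $\mathcal NQ_j\in\operatorname{span}\{Q_i,Z_i:i\le j\}$ and*

$$\mathcal NQ_j=Z_j+C_j+O(\gamma^3),\qquad C_j=\sum_{i<j}\langle Z_i,Q_j\rangle Q_i+O(\gamma^2),\tag{12}$$

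*where $C_j$ is determined by the past. Moreover, for any one matrix $W$ and number $\lambda$ determined by the past,*

$$|\langle W,\mathcal NQ_j\rangle-\lambda|\gtrsim\gamma^3\operatorname{dist}_F(W,\operatorname{span}\{Q_i:i<j\}).\tag{13}$$

*Proof.* We construct orthonormal vectors $\xi_i\in\mathbb R^m$ with $\mathcal AQ_i\in\operatorname{span}(\xi_1,\dots,\xi_i)$, and expose $\mathcal AQ_i$ and $\mathcal A^*\xi_i$ at step $i$. Given the past, the compression of $\mathcal A$ to the orthogonal complements of the earlier $Q_i$ and $\xi_i$ is still i.i.d. Gaussian, by rotation invariance.

Write the component of $\mathcal AQ_j$ orthogonal to $\xi_1,\dots,\xi_{j-1}$ as $\chi_j\xi_j$ with $\chi_j>0$. Then $m\chi_j^2$ is chi-squared with $m-j+1$ degrees of freedom.

Next, $\mathcal A^*\xi_j=\chi_jQ_j+B_j$. Given the past, $\chi_j$ and $\xi_j$, the matrix $B_j$ is isotropic Gaussian, with variance $1/m$, on the orthogonal complement of $Q_1,\dots,Q_j$. Adding independent Gaussian components along those queries to $-B_j$ defines $Z_j$, so that

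$$B_j=-Z_j+\sum_{i\le j}\langle Z_j,Q_i\rangle Q_i.$$

Since $\mathcal AQ_j=\chi_j\xi_j+\sum_{i<j}\langle B_i,Q_j\rangle\xi_i$, we obtain the exact formula

$$\mathcal NQ_j=(1-\chi_j^2)Q_j-\chi_jB_j+C_j,\qquad C_j=\sum_{i<j}\langle Z_i,Q_j\rangle(\chi_iQ_i+B_i).$$

Now $\chi_j=1+O(\gamma^3)$, $B_j=-Z_j+O(\gamma^3)$ and $\|Z_j\|\lesssim\gamma$. Also $|\langle Z_i,Q_j\rangle|\lesssim\gamma$, because $Q_j$ has bounded rank. This gives (12).

For (13), condition on the past. The variable $\sqrt m(1-\chi_j^2)$ is asymptotically $N(0,2)$. The independent variable $\sqrt m\langle W,B_j\rangle$ is centered Gaussian with variance $\operatorname{dist}_F(W,\operatorname{span}\{Q_i:i\le j\})^2$. So $\sqrt m\langle W,\mathcal NQ_j-C_j\rangle$, divided by the distance in (13), is uniformly close in distribution to a Gaussian with variance in $[1,2]$. ∎

### A.1 Proof of Lemma 2

Take as queries the Gram–Schmidt orthonormalization of $E_0,E_0',E_1,E_1',\dots$, skipping any matrix in the span of its predecessors.

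(i) All queries up to $E_t$ have columns in $\mathcal S_t$. By (12),

$$\Omega_tG_t=\sum_j\langle E_t,Q_j\rangle\Omega_tZ_j+O(\gamma^2\|E_t\|).$$

Call the at most two indices arising from $E_{t-1}'$ and $E_t$ *new*. The older queries are annihilated by $\Omega_{t-1}$, so the new coefficients have Euclidean norm at least $\|\Omega_{t-1}E_t\|$.

The new $Z_j$ are independent of $\mathcal S_t$ and of the older $Z_i$. Project away from $\mathcal S_t$ and from the columns of the older $Z_i$. Placed side by side, the new $Z_j$ then form a Gaussian matrix with $n^2-O(n)$ rows and at most $2n$ columns. Its least singular value is $\gtrsim\gamma$, which proves (i).

(ii) Let $Q_j$ be the query arising from $E_t'$. Its coefficient in $E_t'$ is $\tau\ge\|\Omega_tE_t'\|$. Write

$$L_{t+1}(L_{t+1}^\top L_{t+1}+\alpha I)^{-1}=U\Gamma,$$

where $U$ has $r$ orthonormal columns and $\sigma_r(\Gamma)\ge1/(2\|L_{t+1}\|)$. By (2) and (12),

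$$R_{t+1}\Gamma^{-1}=F+\tau Z_j^\top U+O(\gamma^3\tau),$$

with $F$ and $U$ determined by the past. After projection away from $\operatorname{col}F$, the matrix $Z_j^\top U$ is Gaussian with at least $n-r$ rows and $r$ columns. Its least singular value is $\gtrsim\gamma^2$. ∎

### A.2 Proof of Lemma 3

We apply Lemma 7 to a second sequence of queries, defining $D$ on a growing subspace $\mathcal T$ of dimension $O(n)$.

Start with $\mathcal T=\mathcal S_0$. Give $u,\bar u$ the prescribed signs, and give their orthogonal complement in $\mathcal S_0$ the sign $-1$. The Gaussian initialization satisfies $DL_0=-L_0+O(\gamma^2)$ and $D_vR_0=-R_0+O(\gamma)$. Since $\Theta X_\star=X_\star+O(\sigma)$, this proves (i).

When the next error $E$ has columns in $\mathcal T$, query $(E+\Theta E)/2$ and $(E-\Theta E)/2$ in turn. After orthonormalization, every query satisfies $\Theta Q_j=s_jQ_j$ for some sign $s_j$. When $Z_j$ is exposed, enlarge $\mathcal T$ in two steps.

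1. Add the component of $Z_jv$ orthogonal to $\mathcal T$, with sign $-s_j$.
2. Add the components of the columns of $Z_jV_\perp$ orthogonal to the enlarged $\mathcal T$, with sign $s_j$.

By Lemma 7 and (3), the next error again has columns in $\mathcal T$. At the end, let $D$ be the identity on $\mathcal T^\perp$.

In each of the two steps the Gaussian matrix is independent of the current $\mathcal T$, so its projection onto $\mathcal T$ is $O(\gamma^2)$. Hence $\Theta Z_j=-s_jZ_j+O(\gamma^2)$.

Since $\Theta$ preserves inner products, it follows that $\langle Z_i,Q_j\rangle=O(\gamma^2)$ whenever $s_i=s_j$. By (12), $\Theta\mathcal NQ_j=-s_j\mathcal NQ_j+O(\gamma^2)$. By linearity,

$$\Theta\mathcal NE=-\mathcal N\Theta E+O(\gamma^2\|E\|).$$

Applying the RIP to the bounded-rank matrix $\Theta E-sE$ gives (ii). ∎

## B Proof of Stage 1

### B.1 Proof of Lemma 1

By (5) and regularity, $E_t=-(I-\Pi_t)X_\star+O(\gamma e)$. So both $E_tV_\perp$ and $X_tV_\perp$ are $O(b)$. Therefore

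$$|\hat v_t-v|\le\frac{\|V_\perp R_t\|}{|q_t|}\le\frac{\|X_tV_\perp\|}{\sigma_r(L_t)|q_t|}\lesssim b.$$

It follows that $E_t=(E_tv)\hat v_t^\top+O(b)$, where $|E_tv|\lesssim e$. Also $G_t=O(b)$.

The remaining claims follow from (3), the identity $E_t'=E_t(I-R_tH_tR_t^\top)+G_tR_tH_tR_t^\top$, and the two bounds

$$|(I-R_tH_tR_t^\top)\hat v_t|=\frac{|\alpha R_tH_tq_t|}{|q_t|^2}\le\frac{\sqrt\alpha}{|q_t|}\lesssim\gamma,\qquad|\hat v_t^\top R_tH_tc|\le\frac{|c|}{|q_t|}\lesssim|L_tc|.\qquad∎$$

### B.2 Proof of Lemma 4

By (3), $\Omega_tL_{t+1}=\Omega_tG_tR_tH_t$ for every $t$.

**The first iteration.** The singular values of $L_0$ and $R_0$ are of order one, $\|E_0\|\asymp1$, and $|P_0v|\asymp\gamma$. By (4), $\|X_0'\|\lesssim\gamma$. Together with Lemma 2(i), this gives

$$|\Omega_0L_1c|\asymp|L_1c|\asymp\gamma|c|.\tag{14}$$

For the first query, (12) reads $G_0=\|E_0\|_FZ_1+O(\gamma^3)$. So $u^\top X_0'=v^\top P_0+O(\gamma^3)$. Hence $|L_1^\top u|\gtrsim\gamma$, and so $|\Pi_1u|\gtrsim1$.

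By (5), $L_1q_1=X_1v=\Pi_1u+O(\gamma)$. Then (14) gives $|q_1|\asymp1/\gamma$ and $|\Omega_0E_1v|\gtrsim1$. This proves (8) for $t=1$. Since $\|\Omega_0E_0'\|\asymp\|L_1\|\asymp\gamma$, Lemma 2(ii) gives (9).

**The induction step.** Assume (8) and (9) at some $t\le k$, and put $x=R_tH_tc$. Lemma 1 applies with $e=\gamma^{t-1}$ and $b\asymp\gamma^t$. With Lemma 2(i), it gives

$$\|E_t'\|\lesssim\gamma^t,\qquad|(L_{t+1}-L_t)c|\lesssim\gamma^{t-1}|L_tc|+\gamma^t|x|,\qquad|\bar L_{t+1}c|\ge|\Omega_tL_{t+1}c|\gtrsim\gamma^t|x|.\tag{15}$$

We claim that $|L_tc|\lesssim|\bar L_{t+1}c|$. For $t\ge2$, (8) and (15) give

$$|L_tc|\lesssim|\bar L_tc|\lesssim|\bar L_{t+1}c|+\gamma|L_tc|,$$

and the last term is absorbed. For $t=1$, use $E_1=(L_1q_1-u)v^\top+O(\gamma)$ to write

$$L_2c=L_1c'+\langle v,x\rangle u+O(\gamma|x|),\qquad c'=c-\langle v,x\rangle q_1.$$

Applying $\Omega_0$ and using (14) and (15) gives $|L_1c'|\lesssim|\bar L_2c|$. Applying $u^\top$ then gives $|\langle v,x\rangle|\lesssim|\bar L_2c|$. Since $|L_1q_1|\lesssim1$, the claim follows.

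The claim and (15) prove the first part of (10), and the last part of (8) at time $t+1$. By (6), $|q_{t+1}-q_t|\lesssim\gamma^{t-1}$, so $|q_{t+1}|\asymp1/\gamma$. For $q\in\{q_t,q_{t+1}\}$,

$$\hat v_t^\top R_tH_tq=\frac{(q_t-\alpha H_tq_t)^\top q}{|q_t|^2}=1+O(\gamma),$$

because $|\alpha H_tq_t|\le\sqrt\alpha$. Thus $|R_tH_tq|\gtrsim1$, and (15) gives $|\Omega_tL_{t+1}q|\gtrsim\gamma^t$. These two vectors are $\Omega_tE_t'v$ and $\Omega_tE_{t+1}v$, which completes (8) and (10).

Finally, (10) gives $\|L_{t+1}\|\lesssim\|L_t\|+\gamma^t/\sigma_r(R_t)\lesssim\gamma^{-t}$. Lemma 2(ii) then gives $\sigma_r(R_{t+1})\gtrsim\gamma^{2t+2}$. ∎

### B.3 Consecutive updates are nearly uncorrelated

The RIP only gives $\|G_t'\|\lesssim\gamma^{t+1}$. The next lemma gains a factor $\gamma$ on the surplus columns.

**Lemma 8.** *For $1\le t\le K$, we have $\Theta E_{t+1}=\pi_{t+1}E_{t+1}+O(\gamma^{t+1})$. Moreover, every $z\in\operatorname{col}L_{t+1}$ satisfies*

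$$|V_\perp G_t'^\top z|\lesssim\gamma^{t+2}|z|+\gamma^{t+1}|\langle u,z\rangle|,\tag{16}$$

*and $|\Omega_tz|\gtrsim|z|$ if in addition $z\perp u$.*

*Proof.* Put $\beta_t=(I-P_t)v$. Lemma 1 gives $|\beta_t|\le|\hat v_t-v|\lesssim\gamma^t$ for $1\le t\le k$. We use the induction hypothesis

$$\Theta E_t=\pi_tE_t+O(\gamma^t),\qquad\text{and}\qquad|\beta_t|\lesssim\gamma^{t+1}\ \text{ if $t$ is even}.\tag{17}$$

*Base case.* Lemma 3 gives $\Theta G_0=-G_0+O(\gamma^2)$. Also $D_vP_0=-P_0+O(\gamma)$. By (4), $DX_0'=X_0'+O(\gamma^2)$, and (14) then gives $D\Pi_1=\Pi_1+O(\gamma)$. As $E_1=(\Pi_1-I)uv^\top+O(\gamma)$, (17) holds for $t=1$.

Now assume (17) at some $t\le K$. By Lemma 3, $\Theta G_t=-\pi_tG_t+O(\gamma^{t+1})$.

*The half-step error.* Let $\mathcal W=\operatorname{col}R_t\cap v^\perp$, which has dimension $r-1$, and let $P_{\mathcal W}$ be its projector. Then $P_t=P_{\mathcal W}+vv^\top+O(\gamma^t)$. By (4),

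$$E_t'=-u\beta_t^\top-\sigma\bar u\bar v^\top(I-P_{\mathcal W})+G_t(P_{\mathcal W}+vv^\top)+O(\gamma^{t+1}).$$

Up to $O(\gamma^{t+1})$, the map $\Theta$ multiplies each of the three terms by $-\pi_t$:

- The first term is negligible for even $t$. For odd $t$, use $\langle\beta_t,v\rangle=|\beta_t|^2$.
- The second term is negligible for $t<k$. For $t=k$, its rows are orthogonal to $v$, and $D\bar u=\pi_k\bar u$.
- For the third term, $P_{\mathcal W}+vv^\top$ commutes with $D_v$.

With Lemma 3, we conclude that

$$\Theta E_t'=-\pi_tE_t'+O(\gamma^{t+1}),\qquad\Theta G_t'=\pi_tG_t'+O(\gamma^{t+2}).\tag{18}$$

*The new column space.* For a unit vector $w\in\mathcal W$, (4) gives

$$X_t'w=G_tw+\sigma\langle\bar v,w\rangle\bar u+O(\gamma^{t+1}).$$

By Lemma 2(i), $|X_t'w|\asymp|\Omega_tX_t'w|\asymp\gamma^t$. Since $D_vw=-w$, we have $DG_tw=\pi_tG_tw+O(\gamma^{t+1})$. The term containing $\sigma$ is handled as above. So every $j\in\mathcal J:=X_t'\mathcal W$ satisfies

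$$Dj=\pi_tj+O(\gamma|j|),\qquad|\Omega_tj|\gtrsim|j|.$$

Let $h=X_t'v=u+O(\gamma^t)$. Because $\Omega_th=O(\gamma)$, we get $\operatorname{col}L_{t+1}=\mathbb Rh\oplus\mathcal J$, and $z=\mu h+j$ implies $|\mu|+|j|\lesssim|z|$. If $z\perp u$, then $|\mu|\lesssim|j|$, so $|z|\lesssim|j|\lesssim|\Omega_tz|$.

*The next error.* We have $Dz=\mu h+\pi_tj+O(\gamma|z|)$. Hence $(I-\Pi_{t+1})D\Pi_{t+1}=O(\gamma)$, and by symmetry $D$ commutes with $\Pi_{t+1}$ up to $O(\gamma)$. By (5), $E_{t+1}=(I-\Pi_{t+1})E_t'+O(\gamma^{t+1})$. So (18) gives the stated parity of $E_{t+1}$.

*Proof of (16).* Suppose that $x$ is a unit vector with $Dx=\pi_tx+O(\gamma)$, and that $w\perp v$ is a unit vector. By (18),

$$x^\top G_t'w=\pi_t\,x^\top DG_t'D_vw+O(\gamma^{t+2})=-x^\top G_t'w+O(\gamma^{t+2}).$$

Thus $|V_\perp G_t'^\top x|\lesssim\gamma^{t+2}$. For odd $t$ this applies to all of $\operatorname{col}L_{t+1}$, so (16) holds even without its last term.

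For even $t$ it applies to $\mathcal J$. In that case $Du=u$ gives $\langle u,j\rangle=O(\gamma|j|)$, so $|\mu|\lesssim|\langle u,z\rangle|+\gamma|z|$. Together with $\|G_t'\|\lesssim\gamma^{t+1}$, this proves (16).

*Completing (17).* For odd $t$, (5) and the preceding bound give

$$X_{t+1}^\top h=(1+O(\gamma))v+O(\gamma^{t+2}+\sigma\gamma^t).$$

This vector lies in $\operatorname{col}R_{t+1}$, so $|\beta_{t+1}|\lesssim\gamma^{t+2}$. ∎

### B.4 Proof of Lemma 5

Let $2\le t\le\min\{K+1,k-1\}$. For $c\in\mathbb R^r$, put $z=L_tM_tc$. Then

$$R_tc=X_t^\top z,\qquad|z|^2=c^\top M_tc,\qquad\langle q_t,c\rangle=\langle X_tv,z\rangle=\langle u,z\rangle+O(\gamma|z|).$$

Apply (5) and (16) at time $t-1$, and use $\sigma\le\gamma^{t+1}$. This gives $|R_tc|\lesssim|\langle q_t,c\rangle|+\gamma^{t+1}|z|$, that is,

$$R_t^\top R_t\lesssim q_tq_t^\top+\gamma^{2t+2}M_t.$$

So the first inequality in (11) implies the second. The first holds for $t=2$ by (8).

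If (11) holds at some $t\le K$, then (8), (10) and $\sigma_r(R_t)^2\ge\alpha$ give

$$L_{t+1}^\top L_{t+1}\gtrsim\gamma^2I+\gamma^{2t}\big(q_tq_t^\top+\gamma^{4t-4}I\big)^{-1}\gtrsim\big(q_tq_t^\top+\gamma^{2t-4}I\big)^{-1}.$$

The last comparison is checked separately on $q_t$, using $|q_t|\asymp1/\gamma$, and on $q_t^\perp$. Invert it, and replace $q_t$ by $q_{t+1}$ using (6) and the exchange rule. This gives the first inequality of (11) at time $t+1$.

For $K+1\le t\le k$, (10) gives $M_{t+1}\lesssim M_t$. The exchange rule then proves the final assertion. ∎

## C Proof of Stage 2

We prove Lemma 6. Write $L=L_{t_0}$ and $q=q_{t_0}$, and fix a sufficiently small constant $\theta>0$. Let $t\le t_0+T$, and suppose that

$$|(L_s-L)c|\le\theta|Lc|\qquad\text{for all }c\text{ and all }t_0\le s\le t.$$

Both $L_sq_s$ and $Lq$ equal $u+O(e)$, so $|L(q_s-q)|\le3\theta$. By regularity, $|q_s-q|\le|q|/2$. Also $\sigma_r(L_s)\ge\sigma_r(L)/2$. Thus all these times $s$ are regular, with constants independent of $s$ and $t$.

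The exchange rule gives

$$M_{t_0}\lesssim q_sq_s^\top+\alpha\omega^{-2}I\preceq\omega^{-2}H_s^{-1}.$$

Consequently,

$$|R_sH_sc|\le|H_s^{1/2}c|\lesssim|Lc|/\omega.\tag{19}$$

For the first step, Lemma 1 and (19) give

$$|(L_{t_0+1}-L)c|\lesssim\Big(e+\frac{\gamma e+\sigma}\omega\Big)|Lc|.$$

For the later steps, (3) and (19) give $|(L_{s+1}-L_s)c|\lesssim g_s|Lc|/\omega$.

Lemma 1 also gives $\|E_s'\|\lesssim\gamma\|E_{s-1}'\|+\sigma$. Hence, for $t_0<s\le t$,

$$g_s\lesssim\|E_{s-1}'\|\lesssim2^{t_0-s}\gamma e+\sigma.$$

The indices with $2^{t_0-s}\gamma e>\sigma$ contribute $O(\gamma e)$ to $\sum g_s$. At the first remaining index the loss is $O(\sigma^2)$. By (7) and Cauchy–Schwarz, all the remaining indices together contribute $O(\sigma\sqrt T)$. Therefore

$$|(L_{t+1}-L)c|\lesssim\Big(e+\frac{\gamma e+\sigma\sqrt T}\omega\Big)|Lc|=o(1)|Lc|.$$

This closes the induction. It also shows that $\|\Pi_t-\Pi_{t_0}\|=o(1)$ uniformly for $t_0\le t\le t_0+T$. Since $|E_t\bar v|\ge\sigma\operatorname{dist}(\bar u,\operatorname{col}L_t)$, the lemma holds at these times. For $t<t_0$ it follows from the monotonicity of the loss. ∎

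## D Proof of the main theorems

### D.1 Proof of Theorem 2(b)

Put $T=n^{-4}\sqrt\alpha\,\kappa^2=\gamma^{8-2k}\sqrt\alpha$. If $T<1$, only $t=0$ is involved, and $\|E_0\|\asymp1$. Otherwise, $\sqrt\alpha\le\gamma^{2K+1}$ forces $K\le k-5$. By maximality of $K$, we then have $\alpha>\gamma^{4K+6}$.

Take $t_0=K+6\le k+1$ and $\omega^2=\alpha\gamma^{4-2K}$. Then

$$\gamma^{K+5}<\omega\le1,\qquad\omega^2>\gamma^7\sqrt\alpha.$$

Lemma 5 gives $M_{t_0}\lesssim q_{t_0}q_{t_0}^\top+\alpha\omega^{-2}I$. By Lemma 4, the time $t_0$ is regular and $e=\|E_{t_0-1}'\|\lesssim\gamma^{K+5}$. So $\gamma e/\omega\lesssim\gamma$ and $\sigma^2T/\omega^2\le\gamma$, and Lemma 6 applies.

Finally, the bound $|\bar L_{t_0}c|\gtrsim|L_{t_0}c|$ in (8) says that $\operatorname{dist}(\bar u,\operatorname{col}L_{t_0})\gtrsim1$. Thus $\|E_t\|_F\gtrsim\sigma$ for all $t\le T$, whereas $\epsilon=\gamma^{1/2}\sigma$. ∎

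### D.2 Proof of Theorem 2(a)

Here $\alpha\le\gamma^{4k+6}$, so $K=k$. The errors $E_k'$, $E_{k+1}$ and all later ones are $O(\sigma)$.

**Step 1: $\operatorname{col}R_{k+1}$ overlaps $\bar v$.** Choose a unit vector $z\in\operatorname{col}L_{k+1}\cap u^\perp$ as a function of $L_{k+1}$. Put $x=X_{k+1}^\top z$ and $\lambda=\langle x,\bar v\rangle$.

Use the queries of Section A.1, and let $Q_j$ be the one arising from $E_k'$. Its coefficient $\tau$ is $\gtrsim\sigma$ by (10). Up to a term determined by the past, $\lambda$ equals $\tau\langle\tilde z\bar v^\top,\mathcal NQ_j\rangle$, where

$$\tilde z=L_{k+1}(L_{k+1}^\top L_{k+1}+\alpha I)^{-1}L_{k+1}^\top z=z+o(1).$$

The projector $\Omega_k$ annihilates the earlier queries, and $|\Omega_k\tilde z|\gtrsim1$ by Lemma 8. So (13) gives $|\lambda|\gtrsim\gamma^3\sigma$.

On the other hand, (5) and (16) give $|x|\lesssim\sigma$ and $V_\perp x=\lambda\bar v+O(\gamma^2\sigma)$. The vector $x-\langle x,v\rangle\hat v_{k+1}$ lies in $\operatorname{col}R_{k+1}\cap v^\perp$. By Lemma 1, it equals $V_\perp x+O(\sigma^2)$. Since $\sigma^2=o(\gamma^3\sigma)$, its normalization $w$ satisfies $|\langle w,\bar v\rangle|\gtrsim\gamma$.

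**Step 2: $\operatorname{col}L_{k+2}$ has constant overlap with $\bar u$.** By (4) and (9),

$$X_{k+1}'w=\sigma\langle w,\bar v\rangle\bar u+G_{k+1}w+O(\gamma^2\sigma),\qquad|G_{k+1}w|\lesssim\gamma\sigma.$$

Lemmas 8 and 3 give $\Theta G_{k+1}=\pi_kG_{k+1}+O(\gamma^2\sigma)$, while $\Theta(\bar uw^\top)=-\pi_k\bar uw^\top$. So $\bar u^\top G_{k+1}w=O(\gamma^2\sigma)$. It follows that

$$|\bar u^\top X_{k+1}'w|\gtrsim\sigma|\langle w,\bar v\rangle|\gtrsim|X_{k+1}'w|,$$

and hence $|\Pi_{k+2}\bar u|\gtrsim1$. Also $\Pi_{k+2}u=u+O(\sigma)$, because $X_{k+1}'v=u+O(\sigma)$. Thus $\Pi_{k+2}$ is bounded below by a positive constant on $\operatorname{col}X_\star$.

**Step 3: the error drops.** By (3) and (9), $\|L_{k+2}\|\lesssim\gamma^{-k-2}$. By (8), $\|R_{k+1}\|\le\|X_{k+1}\|/\sigma_r(L_{k+1})\lesssim1/\gamma$. Lemma 2(i) then gives $\sigma_r(L_{k+2})\gtrsim\gamma^2\sigma$. By (5),

$$X_{k+2}=\Pi_{k+2}X_\star+O(\gamma\sigma).$$

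Let $B=I-R_{k+2}H_{k+2}R_{k+2}^\top$. Since $\|R_{k+2}^\top B\|\le\sqrt\alpha$,

$$\|X_{k+2}B\|\lesssim\gamma^{-k-2}\gamma^{2k+3}=\gamma\sigma.$$

So $\Pi_{k+2}X_\star B=O(\gamma\sigma)$, and Step 2 gives $X_\star B=O(\gamma\sigma)$. Therefore

$$E_{k+2}'=E_{k+2}B+G_{k+2}(I-B)=O(\gamma\sigma).$$

All later errors are $O(\gamma\sigma)=o(\epsilon)$. ∎

### D.3 Proof of Theorem 3

**The construction.** In this proof, $K$ denotes a fixed integer with $K\ge\max\{4,3/\nu\}$. Define $\gamma$ by $\alpha=\gamma^{K(K+1)+3/2}$. Then $\sigma\le\alpha^\nu\le\gamma^{3K}$.

Choose orthonormal vectors $u,\bar u,\hat u\in\mathbb R^{r+2}$ and $v,\bar v\in\mathbb R^r$. Let $J\in\mathbb R^{(r+2)\times r}$ satisfy $J^\top J=V_\perp$ and have columns orthogonal to $u,\bar u,\hat u$. Put $F_1=\hat uv^\top$ and $F_2=J/\sqrt{r-1}$. Define

$$\mathcal NF_1=\gamma(F_1+F_2),\qquad\mathcal NF_2=\gamma(F_1-F_2),$$

with $\mathcal N=0$ on the orthogonal complement of $F_1,F_2$. Let $\mathcal A_\alpha=(\mathcal I-\mathcal N)^{1/2}$, with its output read as a vector. All its RIP constants are at most $\sqrt2\gamma$. The key property is that $\mathcal N^2=2\gamma^2\mathcal I$ on $\operatorname{span}(F_1,F_2)$.

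Write $a_t=\langle F_1,E_t\rangle$ and $z_t=\langle F_2,E_t\rangle$. Almost surely $L_0,R_0$ have rank $r$, $z_0\ne0$ and $a_0\ne\pm z_0$. These conditions do not involve $\alpha$ or $\kappa$. We fix such an initialization, let constants depend on it, and prove the conclusion for all sufficiently small $\alpha$. This implies the theorem.

Put $S=R_0^\top V_\perp R_0$, $d_t=\gamma^{t(t+1)/2}$ and $\ell_t=\gamma^{2t}/d_t$. Note that $\ell_t\ge\gamma$. We prove the following for $0\le t\le K$:

$$\begin{gathered}\|E_t\|\asymp|a_t\pm z_t|\asymp\gamma^t,\qquad|z_t|\asymp\gamma^{2t},\qquad q_t=q_0+O(\gamma),\\ X_t^\top X_t\asymp vv^\top+\gamma^{4t}V_\perp,\qquad M_t\asymp q_tq_t^\top+\ell_t^{-2}S.\end{gathered}\tag{20}$$

This holds at $t=0$, because $q_0q_0^\top+S=R_0^\top R_0$.

**The update of $L$.** Assume (20) at some $t\le K$. The matrix $R_t$ is square and invertible, so

$$M_t=R_t^\top(X_t^\top X_t)^{-1}R_t\asymp q_tq_t^\top+\gamma^{-4t}R_t^\top V_\perp R_t.$$

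Comparing this with (20) shows that, for $0<\lambda\le\gamma^{-4t}$,

$$q_tq_t^\top+\lambda R_t^\top V_\perp R_t\asymp q_tq_t^\top+\lambda d_t^2S.\tag{21}$$

For $t=0$ this holds for every $\lambda>0$. Taking $\lambda=1$ gives $\sigma_r(R_t)\gtrsim d_t$.

By (4), $X_t'=X_\star+G_t+\Delta_t$ with $\|\Delta_t\|\lesssim\gamma^t\alpha/d_t^2$. This remainder is $O(\gamma^{t+3/2})$, and it is $O(\gamma^{t+2K+3/2})$ if $t<K$. Hence

$$X_t'=h_tv^\top+\gamma(a_t-z_t)F_2+o(\gamma^{t+1}),\qquad h_t=u+\gamma(a_t+z_t)\hat u.$$

It follows that $\|E_t'\|\lesssim\gamma^{t+1}$ and $X_t'^\top X_t'\asymp vv^\top+\gamma^{2t+2}V_\perp$. Moreover, $\Pi_{t+1}$ differs from the projector onto $\mathbb Rh_t\oplus\operatorname{col}J$ by $O\big((\sigma+\|\Delta_t\|)/\gamma^{t+1}\big)$. This difference is $o(1)$, and it is $O(\gamma^{2K})$ if $t<K$.

Using (21) with $\lambda=\gamma^{-2t-2}$, we get

$$M_{t+1}=R_t^\top(X_t'^\top X_t')^{-1}R_t\asymp q_tq_t^\top+\ell_{t+1}^{-2}S.$$

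In particular, $\sigma_r(L_{t+1})\gtrsim\gamma$. By (2),

$$|L_{t+1}(q_{t+1}-q_t)|\le|\Pi_{t+1}(E_t'-G_t')v|\lesssim\gamma^2.$$

For $t=0$, the last bound uses $|\Pi_1\hat u|\lesssim\gamma$. Thus $q_{t+1}=q_t+O(\gamma)$, and the exchange rule gives

$$M_{t+1}\asymp q_{t+1}q_{t+1}^\top+\ell_{t+1}^{-2}S.\tag{22}$$

**The update of $R$.** Let $t<K$. The identity for $\mathcal N^2$ gives

$$G_t'=\mathcal N(G_t+\Delta_t)=2\gamma^2(a_tF_1+z_tF_2)+O(\gamma^{2K+2}).$$

Both $\sigma$ and the remainder in (5) are $O(\gamma^{2K+2})$. With the description of $\Pi_{t+1}$ above, we obtain

$$X_{t+1}v=h_t+O(\gamma^{t+2}),\qquad X_{t+1}V_\perp=2\gamma^2z_tF_2+O(\gamma^{2K+2}).$$

So $a_{t+1}=(1+o(1))\gamma(a_t+z_t)$ and $z_{t+1}=(2+o(1))\gamma^2z_t$. Since $h_t\perp\operatorname{col}J$, the same two formulas give the estimates for $\|E_{t+1}\|$ and $X_{t+1}^\top X_{t+1}$. This proves (20) at time $t+1$.

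**Freezing.** Take $t_0=K+1$. Since $\ell_{K+1}\ge1$, (22) gives $\sigma_r(L_{t_0})\gtrsim1$. Also $|q_{t_0}|\asymp1$, so $t_0$ is regular. Put

$$\omega=\sqrt\alpha\,\ell_{K+1}=\gamma^{K+7/4},\qquad T=\gamma^{3K}\kappa^2\ge\max\{1,\alpha^\nu\kappa^2\}.$$

By (22), $M_{t_0}\lesssim q_{t_0}q_{t_0}^\top+\alpha\omega^{-2}I$. We have $e=\|E_K'\|\lesssim\gamma^{K+1}$, so $\gamma e/\omega\lesssim\gamma^{1/4}$. Also $\sigma\sqrt T/\omega=\gamma^{K/2-7/4}\to0$. Thus Lemma 6 applies.

Finally, $\bar u$ is orthogonal to $h_K$ and to $\operatorname{col}J$, so $\operatorname{dist}(\bar u,\operatorname{col}L_{t_0})\to1$. We conclude that $\|E_t\|_F\ge(1-o(1))/\kappa$ for all $t\le T$. ∎
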